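# The Two-Step Multiplicative Iteration for Image Labeling Is Never Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image labeling leads to quadratic programs with nonnegativity and sum-to-one constraints. Xiao and Chen solve them by alternating their multiplicative iteration with a multiplicative update of the Lagrange multipliers. We ask whether this two-step algorithm converges. We prove that for every image with positive label costs, and every step size in the multiplier update, there is an open set of starting points from which the iterates diverge. The successive peaks of these orbits grow like a tower of exponentials. We also determine exactly when a nondegenerate solution is locally attracting, and show that a closed-form choice of the multipliers restores global convergence.

## 1. Introduction

Quadratic programs over products of simplices are a standard model for image labeling [11]. Given $n$ pixels and $K$ labels, one looks for probabilities $x_p^k$ that solve

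$$
\min_x\ F(x)=\sum_{k=1}^K\Big(\tfrac12 (x^k)^TQx^k+(c^k)^Tx^k\Big)\quad\text{s.t.}\quad x\ge0,\quad S_p:=\sum_{k}x_p^k=1\ \text{ for all }p. \tag{1}
$$

Here $Q=\operatorname{diag}(d)-W$ is the Laplacian of a symmetric nonnegative weight matrix $W$ with row sums $d_p>0$. Throughout, the graph of $W$ is connected and all costs $c_p^k$ are positive.

Multiplicative iterations preserve nonnegativity without projections. For minimizing $\frac12x^TQx-h^Tx$ over $x\ge0$, they were developed in [6] for nonnegative data and in [4, 12] for data of both signs. Xiao and Chen [16] proposed

$$
x_i\leftarrow x_i\,\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}. \tag{2}
$$

To handle the equalities in (1), their Algorithm 1 combines (2), without $\delta$, with an update of multipliers $\lambda_p>0$:

$$
x_p^k(t+1)=x_p^k(t)\,\frac{2(Wx^k(t))_p+\lambda_p(t)}{d_px_p^k(t)+(Wx^k(t))_p+c_p^k},\qquad
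\lambda_p(t+1)=\frac{\lambda_p(t)}{S_p(t+1)^{\eta}}. \tag{3}
$$

They take $\eta=1$, and we add the exponent as a step size. The analysis in [16] concerns (2) only, and we know of no analysis of (3).

Iteration (3) is an alternating descent–ascent method of Arrow–Hurwicz type, and such methods can cycle on particular problems [7]. On bilinear games, alternating gradient steps of small size preserve volume and stay bounded [3], whereas simultaneous multiplicative-weights steps expand volume [5]. Wang and Chizat [15] showed that partial curvature generically gives local convergence of gradient methods for min–max problems. These results do not decide the global behavior of (3), whose primal step size depends on the iterate.

In this paper we show that (3) fails to be globally convergent on *every* instance of (1), for *every* $\eta>0$. From any positive $x(0)$, the iterates diverge if the initial multipliers are scaled far enough up or down. The sums $S_p$, which should tend to one, then pass through peaks $R_j$ with $R_{j+1}\ge e^{R_j}$. Averaging does not help, and the stopping test of [16] does not detect the failure.

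Section 2 analyzes the fixed point and then proves the divergence theorem. Section 3 gives a globally convergent modification, and Section 4 is a summary.

## 2. Two-Step Iteration and Its Divergence Analysis

### 2.1. Two-Step Iteration

In the printed Algorithm 1, the sums over neighbors carry the index of the central pixel. This is evidently a misprint, since applying (2) gives (3). We allow loops $W_{pp}>0$, so the literal reading is covered too: under it, each pixel evolves as a one-pixel problem with a loop.

Write

$$
y^k=Wx^k,\qquad b_p^k=d_px_p^k+y_p^k+c_p^k,\qquad g_p^k=d_px_p^k-y_p^k+c_p^k .
$$

Then $g=\nabla F$, and the primal step is

$$
x_p^k(t+1)-x_p^k=-\frac{x_p^k}{b_p^k}\,(g_p^k-\lambda_p). \tag{4}
$$

We let $Q$ and $W$ act on arrays label by label. The following bound is essentially Lemma 2.3 of [16].

**Lemma 2.1.** *Let $x\ge0$, and let $D=\operatorname{diag}(b_p^k/x_p^k)$ on the support of $x$. Then $0\le\xi^*Q\xi<\xi^*D\xi$ for every nonzero complex array $\xi$ carried by that support.*

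*Proof.* The Laplacian is positive semidefinite. For one label, $2|\xi_p||\xi_q|\le|\xi_p|^2x_q/x_p+|\xi_q|^2x_p/x_q$. Hence $|\xi^*W\xi|\le\sum_{p,k}|\xi_p^k|^2y_p^k/x_p^k$, and the claim follows from $c>0$. ∎

### 2.2. Fixed Point

Let $x^*$ solve (1), and let $I$ be its support. The Karush–Kuhn–Tucker (KKT) conditions state that $g_p^k(x^*)\ge\lambda_p^*$, with equality on $I$. Averaging these equalities at pixel $p$ gives $\lambda_p^*\ge\min_kc_p^k>0$, because $\sum_ky_p^k=d_p$. By (4), $(x^*,\lambda^*)$ is a fixed point of (3).

**Definition 2.2.** The problem is *nondegenerate* if $x^*$ is unique and $g_p^k(x^*)>\lambda_p^*$ off $I$. It is *flat* if one label, say label 1, is strictly cheapest at every pixel and $a=c_p^1/d_p$ does not depend on $p$.

A uniform image on a regular graph, with one cheapest label, is flat. A flat problem is nondegenerate, and its solution is $x^1\equiv1$. It has the invariant plane

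$$
\Pi:\qquad x_p^1=a\sigma/2,\qquad x_p^k=0\ \ (k\ne1),\qquad \lambda_p=\nu c_p^1,
$$

on which (3) reads $\sigma'=\sigma(\sigma+\nu)/(\sigma+1)$ and $\nu'=\nu(a\sigma'/2)^{-\eta}$.

**Lemma 2.3 (Area Expansion).** *This planar map multiplies the area form $(1+\sigma)\,d\log\sigma\wedge d\log\nu$ by*

$$
1+\frac{\sigma(\nu-1)^2}{(\sigma+1)^3(\sigma+\nu)} .
$$

*Proof.* The second step is a shear in logarithmic coordinates. With $A=\sigma+1$ and $e=\nu-1$, the factor is therefore

$$
\frac{\sigma}{\sigma'}\frac{\partial\sigma'}{\partial\sigma}\cdot\frac{1+\sigma'}{1+\sigma}
=\frac{A^2+e}{A(A+e)}\cdot\frac{A^2+e\sigma}{A^2}
=1+\frac{e^2\sigma}{A^3(A+e)} .\qquad∎
$$

**Theorem 2.4 (Local Dichotomy).** *Let $0<\eta\le1$ and let the problem be nondegenerate.*

1. *If it is not flat, then (3) converges linearly to $(x^*,\lambda^*)$ from every sufficiently close start.*
2. *If it is flat, then the positive starts for which $x(t)\to x^*$ form a set of Lebesgue measure zero.*

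*Proof.* The iteration is analytic near the fixed point, and its Jacobian there is block triangular. The coordinates off $I$ contribute the eigenvalues $1-(g_p^k-\lambda_p^*)/b_p^k\in(0,1)$. Put $(E\xi)_p=\sum_k\xi_p^k$ and $\Lambda=\operatorname{diag}(\lambda^*)$. The remaining block is

$$
\xi'=\xi-D^{-1}(Q_I\xi-E^T\mu),\qquad \mu'=\mu-\eta\Lambda E\xi',
$$

where $\xi$ is carried by $I$ and $Q_I$ is the principal submatrix. An eigenvector with eigenvalue $z$ satisfies

$$
(z-1)D\xi+Q_I\xi=E^T\mu,\qquad (z-1)^2D\xi+(z-1)Q_I\xi+\eta zE^T\Lambda E\xi=0. \tag{5}
$$

Since $E^T$ is injective, $\xi\neq0$. Normalize $\xi^*D\xi=1$, and put $\alpha=\xi^*Q\xi$ and $\beta=\eta(E\xi)^*\Lambda E\xi$. Then

$$
z^2-(2-\alpha-\beta)z+1-\alpha=0. \tag{6}
$$

Lemma 2.1 gives $0\le\alpha<1$. On $I$ we have $b=2y+\lambda^*\ge\lambda^*$, and Cauchy–Schwarz gives $|(E\xi)_p|^2\le\sum_k|\xi_p^k|^2/x_p^{*k}$. Hence $0\le\beta\le\eta\le 1$.

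*Part 1.* No nonzero $\xi$ carried by $I$ satisfies both $Q\xi=0$ and $E\xi=0$. Otherwise its real or imaginary part would give a segment of minimizers. There are three cases.

If $\beta=0$, then $E\xi=0$, so $\alpha>0$. The first equation in (5) gives $z=1-\alpha\in(0,1)$.

If $\alpha,\beta>0$, the polynomial in (6) is positive at $\pm1$ and has constant term in $(0,1)$. Thus $|z|<1$.

If $\alpha=0<\beta$, each $\xi^k$ is constant over the pixels. So $E\xi$ is a nonzero constant, and $z\ne0,1$. By (5), $\xi$ is nonzero everywhere on $I$, so a label that occurs in $I$ occurs at every pixel. Two such labels would contradict uniqueness, since constant mass could be moved between them. Hence one label, say 1, has $x^{*1}\equiv1$ and $\lambda^*=c^1$. Now (5) shows that $D_{pp}/\lambda_p^*=(2d_p+c_p^1)/c_p^1$ is constant, and nondegeneracy gives $c_p^k>c_p^1$ for $k\ne1$. The problem is flat.

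A problem that is not flat therefore has a Jacobian of spectral radius less than one.

*Part 2.* Now $E$ is the identity and $\Lambda=\theta D$ with $\theta=a/(2+a)$. Diagonalizing $D^{-1}Q$ splits the block into $2\times2$ blocks with polynomial (6). Here $\beta=\eta\theta\in(0,1)$, and $\alpha$ runs through the eigenvalues of $D^{-1}Q$. The simple eigenvalue $\alpha=0$ corresponds to $\Pi$ and gives $z=e^{\pm i\omega}$ with $0<\omega<\pi/3$. All other eigenvalues satisfy $0<|z|<1$.

Since $e^{ij\omega}\ne1$ for $j=1,\dots,4$, the Neimark–Sacker normal form [8, §4.7] provides a smooth complex coordinate $\zeta$ on $\Pi$ in which

$$
\zeta'=e^{i\omega}\zeta(1+\chi|\zeta|^2)+O(|\zeta|^4).
$$

The Jacobian determinant of this map is $1+4\operatorname{Re}\chi\,|\zeta|^2+O(|\zeta|^3)$. Let $\varrho>0$ be the density, in this coordinate, of the form in Lemma 2.3. For some $\gamma>0$, that lemma gives

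$$
4\operatorname{Re}\chi\,|\zeta|^2+\log\varrho(\zeta')-\log\varrho(\zeta)=\gamma(\nu-1)^2+O(|\zeta|^3).
$$

Average over the circle $|\zeta|=\varepsilon$. The two logarithms cancel up to $O(\varepsilon^3)$, while $(\nu-1)^2$ has mean of exact order $\varepsilon^2$. Hence $\operatorname{Re}\chi>0$, and $|\zeta'|\ge|\zeta|$ near the fixed point.

There is a smooth local invariant manifold $\mathcal W$ tangent to the spectral subspace for $|z|<1$ [13, Theorem III.7]. Choose coordinates $(\zeta,v)$, extending $\zeta$, with $\Pi=\{v=0\}$ and $\mathcal W=\{\zeta=0\}$. Both manifolds are invariant. Thus, near the fixed point and in a suitable norm,

$$
|v'|\le\vartheta|v|\quad(\vartheta<1),\qquad |\zeta'|\ge|\zeta|(1-C|v|).
$$

An orbit that stays in a small neighborhood has $|\zeta_t|\ge|\zeta_0|\prod_{j\geq0}(1-C\vartheta^j|v_0|)$. Every orbit converging to the fixed point therefore eventually lies in the null set $\mathcal W$.

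The iteration is analytic on the positive orthant, and its Jacobian determinant is not identically zero. So preimages of null sets are null. Finally, $x(t)\to x^*$ forces $\lambda(t)\to\lambda^*$ by (4). ∎

### 2.3. Divergence Analysis

We now allow any instance of (1) and any $\eta>0$. Put $P=\operatorname{diag}(d)^{-1}W$, $\ell_p=\lambda_p/d_p$ and $a_p^k=c_p^k/d_p\in[a_-,a_+]$, where $a_->0$. Writing $\bar x=Px^k$ for the label in question, (3) becomes

$$
x'=x\,\frac{2\bar x+\ell}{x+\bar x+a},\qquad \ell'=\ell\,(S')^{-\eta}. \tag{7}
$$

By connectedness, the entries of the stochastic matrix $N=((\mathrm{Id}+P)/2)^n$ are all at least some $\kappa\in(0,1)$. Define

$$
m^k=\min_px_p^k,\qquad M^k=\max_px_p^k,\qquad m=\max_km^k,\qquad M=\max_kM^k .
$$

Then $m\le S_p\le KM$ at every pixel. The constants $C,\gamma>0$ and all implied constants may depend on the data and on the fixed parameters of a lemma. They never depend on time or on the large parameters $L$ and $r$.

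**Definition 2.5.** A state is *quiet* if $\ell_p\le a_-/2$ for all $p$. It is a *peak of height* $r=\log m$ if it is quiet, $\log M\le2r$, and $\log\ell_p\ge-r^2$ for all $p$.

We will show that every high peak is followed by a much higher one. After a peak, $x$ loses only a bounded amount per step, while the multipliers shrink by a large factor per step. Next $x$ collapses doubly exponentially. The multipliers then overshoot and create a new peak. This resembles integrator windup in control [2]. The main difficulty is to keep all pixels synchronized through the cycle.

Define the increasing functions

$$
\psi(s)=\frac{2s^2}{2s+a_+},\qquad \phi(s)=\frac{a_-s}{4s+2a_-}.
$$

**Lemma 2.6.** *For every label, one step of (7) satisfies*

$$
(m^k)'\ge\psi(m^k)\ge m^k-a_+/2, \tag{8}
$$

$$
\frac{m^k(2m^k+\min_p\ell_p)}{2M^k+a_+}\le(x_p^k)'\le\frac{M^k(2M^k+\max_p\ell_p)}{M^k+a_-}. \tag{9}
$$

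*If the state is quiet, then also*

$$
(x^k)'\le\tfrac12(\mathrm{Id}+P)x^k,\qquad (M^k)'\le M^k-\phi(M^k),\qquad M'\le M-\phi(M). \tag{10}
$$

*Proof.* Both $x$ and $\bar x$ lie in $[m^k,M^k]$, which gives (9). For (8), drop $\ell$ and note that $2x\bar x/(x+\bar x+a_+)$ increases in both variables. In a quiet state,

$$
x'\le\max\Big\{\frac{2x\bar x}{x+\bar x},\frac{\ell x}{a}\Big\}\le\frac{x+\bar x}{2}.
$$

Also $x'\le x(2\bar x+a_-/2)/(x+\bar x+a_-)$. This expression increases in both variables and equals $s-\phi(s)$ at $x=\bar x=s$. ∎

Say that a state is *within $e$ of* $(U,V)$ if $\log m$ and $\log M$ differ from $U$ by at most $e$, and every $\log\ell_p$ differs from $V$ by at most $e$. The next proof uses the max-plus limit of (7), a device known as ultradiscretization [14].

**Lemma 2.7 (Rebound).** *Let $Z$ be a compact subset of $\{U<0\}\cup\{V>0\}$. There are $J\in\mathbb N$ and $\varepsilon,\gamma>0$ with the following property. For all large $L$, any state within $\varepsilon L$ of a point of $LZ$ becomes, after $J$ steps, a peak of height at least $\gamma L$.*

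*Proof.* Define the continuous, positively homogeneous map

$$
\mathcal T(U,V)=(U',\,V-\eta U'),\qquad U'=U+\max(U,V)-\max(U,0).
$$

Apply the lower bound in (9) to a label attaining $m$, and the upper bound to all labels. This shows that a state within $e$ of $(U,V)$ is mapped to a state within $C(e+1)$ of $\mathcal T(U,V)$.

The open quadrant $\mathcal O=\{U>0>V\}$ is forward invariant under $\mathcal T$. We claim that every orbit $(U_t,V_t)$ starting in $Z$ enters it.

Suppose that $U_t\le0$ for all $t$. Then $V_t$ is nondecreasing. If some $V_t$ were positive, $U$ would afterwards grow at least linearly, which is impossible. Hence all $V_t\le0$, so $U_0<0$ and $U_t$ is nonincreasing. But then $V_t\to+\infty$, a contradiction. So some $U_t$ is positive. From then on $U$ is nondecreasing and $V\to-\infty$, which proves the claim.

The open sets $\mathcal T^{-j}(\mathcal O)$ increase with $j$ and cover $Z$. By compactness,

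$$
\mathcal T^J(Z)\subset[2\gamma,C]\times[-C,-2\gamma]
$$

for some $J$, $\gamma$ and $C$. If $\varepsilon$ is small and $L$ is large, the error after $J$ steps is at most $\gamma L/2$. The resulting state is then a peak of height at least $\gamma L$. ∎

**Lemma 2.8 (Collapse).** *For every $A\ge1$ there is $\varepsilon_A>0$ such that the following holds for each fixed $h>0$ and all large $L$. Suppose that at time 0:*

- *$1/A\le m\le M\le A$;*
- *$m^k\ge h$ for every label with $M^k\ge\varepsilon_A$;*
- *$|\log\ell_p+L|\le L/\sqrt{\log L}$ for all $p$.*

*Then within $O(\log L)$ steps the orbit visits a state with $\max_pS_p\le e^{-\gamma L}$, and afterwards a peak of height at least $\gamma L$.*

*Proof.* We have $\psi(s)\ge\min(s,1)^2/(1+a_+/2)$. So (8) gives, by induction,

$$
\log m(t)\ge-C_12^t,\qquad C_1=\log A+\log(1+a_+/2). \tag{11}
$$

Let $\tau$ be the largest integer with $(1+2\eta)C_12^\tau\le L/2$, so that $2^\tau\asymp L$. For $t\le\tau$,

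$$
\log\ell_p(t)\le-L+o(L)+2\eta C_12^\tau\le-C_12^\tau .
$$

Thus

$$
\ell_p(t)\le m(s)\qquad\text{for all }s,t\le\tau. \tag{12}
$$

All these states are quiet, so each $M^k$ is nonincreasing on $[0,\tau]$.

By (10), $3M/a_-\le1/e$ after a bounded number of steps. By (9) and (12), $3M(t+1)/a_-\le(3M(t)/a_-)^2$ for $t<\tau$. Consequently

$$
-L\le\log M(\tau)\le-\gamma L. \tag{13}
$$

We next compare the pixels. Fix $s\le\tau$, and choose a label $k$ with $M^k(s)=M(s)$. For $t\le s$ we have $M^k(t)\ge M(s)\ge\ell_p(t)$. Hence (9) gives

$$
3M^k(t+1)/a_-\le\big(3M^k(t)/a_-\big)^2\qquad(t<s). \tag{14}
$$

Iterating (14) and comparing with (11) yields

$$
M^k(0)\ge\varepsilon_A:=\min(1,a_-/3)\,e^{-C_1}.
$$

By hypothesis, $m^k(0)\ge h$.

Put $u=\log x^k$ and $\Omega=\max u-\min u$, so that $\Omega(0)\le\log(A/h)$. We have $x'\ge2x\bar x/(2A+a_+)$, and $\log\bar x\ge Pu$ by concavity. Together with (14), this gives, for $t<s$,

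$$
u(t+1)\ge(\mathrm{Id}+P)u(t)-C,\qquad \max u(t+1)\le2\max u(t)+C .
$$

Now $(\mathrm{Id}+P)^n=2^nN$ and $Nu\ge\min u+\kappa\Omega$. Therefore, up to time $s$,

$$
\Omega(t+1)\le2\Omega(t)+C,\qquad \Omega(t+n)\le2^n(1-\kappa)\Omega(t)+C .
$$

Choose $\rho\in(1,2)$ with $\rho^n>2^n(1-\kappa)$. Then $\Omega(s)\le C\rho^s$. Since $m(s)\ge m^k(s)$,

$$
\log M(s)-\log m(s)\le C\rho^s\qquad(s\le\tau).
$$

It follows that $|\log S_p(s)-\log S_q(s)|\le C\rho^s$ for all pixels $p,q$. Summing over $s$ gives $O(\rho^\tau)=o(L)$, so the numbers $\log\ell_p(\tau)$ agree up to $o(L)$. They lie in $[-2L,0]$, by the bound preceding (12) and by $S_p\le KA$.

In view of (13), the state at time $\tau$ is within $o(L)$ of a point of $LZ$, where $Z=[-1,-\gamma]\times[-2,0]$. Lemma 2.7 completes the proof, after decreasing $\gamma$ if necessary. ∎

**Lemma 2.9 (Plateau).** *Suppose that the state at time 0 is a peak of sufficiently large height $r$. Let $T$ be the first time with $m(T)<1$. Then $\gamma e^r\le T<\infty$, and there is $t_0=O(r)$ such that*

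$$
S_p(t)\ge e^r/2\quad(t<t_0),\qquad S_p(t)\asymp T-t,\quad \|x(t+1)-x(t)\|_\infty\le C\quad(t_0\le t<T).
$$

*The state at time $T$ satisfies the hypotheses of Lemma 2.8 with $L=\eta T\log T$, where $A$ and $h$ depend only on the data.*

*Proof.* Before time $T$ we have $S_p\ge1$. So the multipliers do not increase, and all these states are quiet. By (10), $M$ falls by at least $\phi(1)$ at each step, and $T$ is finite. By (8), $m(t)\ge e^r-ta_+/2$. This gives $T\ge\gamma e^r$, and the stated bound on $S_p(t)$ whenever $t=O(r)$.

Put $\Delta^k=M^k-m^k$. For $t+n\le T$, (10) gives $x^k(t+n)\le Nx^k(t)\le M^k(t)-\kappa\Delta^k(t)$. Combining this with (8),

$$
\Delta^k(t+n)\le(1-\kappa)\Delta^k(t)+na_+/2 .
$$

Since $\Delta^k\le e^{2r}$ up to time $T$, there is $t_0=O(r)$ such that

$$
\Delta^k(t)\le C_0:=1+\frac{na_+}{2\kappa}\qquad\text{for all $k$ and }t_0\le t\le T. \tag{15}
$$

In particular $M\le m+C_0$ on this interval. Both $x_p^k(t)$ and $x_p^k(t+1)$ lie in $[m^k(t)-a_+/2,\,M^k(t)]$, which bounds the increments.

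For $t_0\le t<T$, counting backwards from $T$ gives

$$
M(t)\ge1+\phi(1)(T-1-t),\qquad m(t)\le1+(T-t)a_+/2 .
$$

Also $M(t)\le(1+C_0)m(t)$. Hence $S_p(t)\asymp T-t$.

At time $T$ we have $\psi(1)\le m\le M\le1+C_0$. We may therefore take $A=\max(1+C_0,1/\psi(1))$.

The initial multipliers and the first $t_0$ steps contribute $O(r^2)=O(\log^2T)$ to $\log\ell_p(T)$. Thus, for every pixel,

$$
\log\ell_p(T)=-\eta\log\big((T-t_0)!\big)+O(T)=-L+O(L/\log L).
$$

Finally, let $j=\lceil(C_0+1)/\phi(\varepsilon_A)\rceil$. For large $r$ we have $T-j\ge t_0$. If $M^k(T)\ge\varepsilon_A$, then (10) gives $M^k(T-j)\ge C_0+1$. So $m^k(T-j)\ge1$ by (15). By (8), $m^k(T)\ge h$, where $h$ is the $j$-fold iterate of $\psi$ at 1. ∎

These lemmas close the cycle.

**Theorem 2.10 (Divergence on Every Image).** *Fix any instance of (1), any $\eta>0$ and any $A\ge1$. There is $s_0$ with the following property. Suppose that all $x_p^k(0)$ and all $\lambda_p(0)/s$ lie in $[1/A,A]$, where $s>s_0$ or $0<s<1/s_0$. Then:*

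1. *There are times $t_1<t_1'<t_2<t_2'<\cdots$ and numbers $R_j\ge2$ such that*
$$
\min_pS_p(t_j)\ge R_j,\qquad \max_pS_p(t_j')\le e^{-R_j},\qquad R_{j+1}\ge e^{R_j}.
$$
2. *For every $H$, the times with $\min_pS_p(t)\ge H$ have density one. In particular, the time average of each $S_p$ tends to infinity.*
3. *Along a subsequence, $\|x(t+1)-x(t)\|/\|x(t)\|\to0$ while $\min_pS_p(t)\to\infty$.*

*Proof.* Put $L=|\log s|$. For large $s$, apply Lemma 2.7 with $Z=\{(0,1)\}$. For small $s$, apply Lemma 2.8 with $h=1/A$. In both cases the orbit reaches a peak of height at least $\gamma L$.

By Lemmas 2.9 and 2.8, a peak of large height $r$ is followed, after $T+O(\log T)$ steps, by a peak of height at least $\gamma\eta T\log T$. This exceeds $e^r$ for large $r$, because $T\ge\gamma e^r$. Between the two peaks there is a state with $\max_pS_p\le\exp(-e^r)$. The constants are the same in every cycle, so the argument repeats indefinitely. Part 1 follows with $R_j=m(t_j)$ at the successive peaks.

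Let $T_j$ be the plateau length in cycle $j$. For large $j$, Lemma 2.9 confines the times with $\min_pS_p<H$ to the last $O(H+\log T_j)$ steps of that cycle. Since $T_j\to\infty$, part 2 follows.

For part 3, take the time $t_0$ of Lemma 2.9 in each cycle. ∎

Multiplying $F$ by a positive constant has the same effect on (3) as dividing $\lambda(0)$ by it. So the natural start $x\equiv1/K$, $\lambda\equiv1$ diverges on any image once the objective is expressed in sufficiently large or sufficiently small units. By part 3, the relative-change test of [16], applied to the whole array, can hold for any tolerance at points arbitrarily far from the feasible set.

## 3. Image Labeling with Exact Multipliers

A natural remedy is to choose the multiplier so that each new iterate is feasible. Leplat, Gillis and Idier [9] developed this idea for $\beta$-divergence factorizations with $\beta<2$. For (3) the equation for the multiplier is linear, with solution

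$$
\lambda_p(x)=\frac{1-\sum_k2x_p^ky_p^k/b_p^k}{\sum_kx_p^k/b_p^k}. \tag{16}
$$

This costs $O(K)$ operations per pixel. It is also automatically positive, so no clipping is needed.

**Theorem 3.1 (Global Convergence).** *Start from any positive feasible $x(0)$, and use $\lambda(t)=\lambda(x(t))$ in the primal step of (3). Then the iterates remain positive and feasible, $F(x(t))$ is nonincreasing, and $x(t)$ converges to a solution of (1).*

*Proof.* At a positive feasible point, the harmonic–arithmetic mean inequality gives

$$
\sum_k\frac{2x_p^ky_p^k}{b_p^k}<\sum_k\frac{2x_p^ky_p^k}{d_px_p^k+y_p^k}\le\sum_k\frac{d_px_p^k+y_p^k}{2d_p}=1 .
$$

Thus $\lambda_p>0$, and the next iterate is positive and feasible.

Put $\xi=x(t+1)-x(t)$. Since $\sum_k\xi_p^k=0$, equation (4) and Lemma 2.1 give

$$
F(x(t))-F(x(t+1))=\xi^TD\xi-\tfrac12\xi^TQ\xi\ge\tfrac12\xi^TD\xi. \tag{17}
$$

Let $z=\sqrt x$ entrywise. Define a polynomial $f(z)$ by evaluating $F$ at the array $(z_p^k)^2(2-\|z_p\|^2)$. At feasible points $f(z)=F(x)$, and $\partial f/\partial z_p^k=2z_p^k(g_p^k-\bar g_p)$ with $\bar g_p=\sum_kx_p^kg_p^k$. On the feasible set, $b$ is bounded above and bounded away from zero. Hence

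$$
\|\nabla f(z(t))\|^2\le4\sum_{p,k}x_p^k(g_p^k-\lambda_p)^2\le C\,\xi^TD\xi,
$$

$$
\|z(t+1)-z(t)\|^2\le\sum_{p,k}\frac{(\xi_p^k)^2}{x_p^k}\le C\,\xi^TD\xi .
$$

With (17), these give

$$
f(z(t))-f(z(t+1))\ge\gamma\|\nabla f(z(t))\|\,\|z(t+1)-z(t)\|,
$$

and $f$ is unchanged only if $z$ is unchanged. For a real-analytic $f$, every bounded sequence with these two properties converges [1, Theorem 3.2].

Let $x^\infty$ be the limit of $x(t)$. The function (16) is continuous on the feasible set. By (4), $x_p^k(g_p^k-\lambda_p)=0$ at $x^\infty$. If $g_p^k<\lambda_p$ held there, the positive sequence $x_p^k(t)$ would eventually grow geometrically, which is impossible. So $x^\infty$ satisfies the KKT conditions, and it solves (1) by convexity. ∎

## 4. Summary

For nondegenerate problems and $0<\eta\le1$, the two-step iteration converges locally unless the problem is flat, in which case it misses the solution from almost every start. This local behavior is consistent with the successful experiments in [16]. Globally, the iteration has orbits with tower-type growth on every image and for every multiplier step size. Computing the multipliers by (16) removes the failure at the same order of cost per step.

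These results concern exact arithmetic and positive costs. It remains open whether inserting the stabilizer $\delta$ of (2) into (3) can keep all orbits bounded on some images.
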